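# On the Bias of Uncorrected Adaptive Langevin Sampling: A Dimension-Free Information Bound for Bounded Preconditioners and Log-Sobolev Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Bayesian neural networks often borrow adaptive step sizes from optimizers and omit the drift term that would keep the posterior invariant. The resulting bias is explicit in one dimension. How large is it when there are millions of parameters? For overdamped Langevin dynamics, we bound the Kullback–Leibler divergence of the time-averaged law from the posterior, up to a burn-in term, by a multiple of the mutual information between the current preconditioner and the current parameters. We assume that the preconditioner stays within a fixed factor of the identity, that the log posterior is the sum of a smooth and a Lipschitz function, and that a log-Sobolev inequality holds. The multiple depends on the constants in these assumptions and not on the dimension. The adaptation rule may be discontinuous, use the entire history and act arbitrarily often.

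With these constants fixed, $K$ adaptive step sizes cost $O(K)$ nats however many parameters share them, and clipped layerwise RMSprop becomes exact as the layers widen. For preconditioners described by $b$ bits, we also determine the order of the worst-case bias as a function of the time between updates, for all intervals up to the relaxation time.

## 1 Introduction

Bayesian neural networks express uncertainty through a posterior distribution over their weights, and Langevin dynamics is a standard way to sample from it. Because gradients differ greatly in size across a network, practical samplers adapt their step sizes as they run (Li et al., 2016; Wenzel et al., 2020; Yu et al., 2023). Exactness then requires a correction drift (Ma et al., 2015), which is expensive and usually left out.

Rensmeyer and Niggemann (2024) showed that the omission matters even for vanishing step sizes and full batches. In one dimension, a step size $G(\theta)$ turns the posterior $p$ into a density proportional to $p/G$. They asked what uncorrected adaptation does in general, and how long one has to wait between updates of the step sizes to stay close to the posterior.

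Their formula rests on a change of time, which is no longer available once two parameters have different step sizes. Yet the answer in high dimension matters for the design of a sampler. If a single rescaled layer could distort each of its weights by a fixed amount, no uncorrected method would scale. Our main research question is therefore the following:

*Which property of an adaptation rule controls its bias in high dimension?*

We also take up the question left open by Rensmeyer and Niggemann:

*How does the bias depend on the time between updates?*

Suppose that the log posterior has regularity constant $L$, that the posterior has log-Sobolev constant $\rho$, and that the preconditioner satisfies $\mathbb I\preceq G\preceq\kappa\mathbb I$. For overdamped dynamics we prove that the time-averaged law $\pi$ obeys

$$\mathrm{KL}(\pi\|p)\le 133\,\kappa^2\frac L\rho\, I(\theta;G)+\text{burn-in},$$

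where $I$ denotes mutual information. For a rule that chooses among $2^b$ preconditioners every $\tau\le1/\rho$ time units, with $\kappa\ge3$ fixed and at least $2b$ parameters, the worst-case bias has the exact order

$$\frac{b}{\rho\max\{\tau,1/L\}}.$$

## 2 Background: Adaptive Langevin Dynamics

Throughout, $\theta\in\mathbb R^d$ collects the parameters, $p$ is the posterior density and $u=\log p$. Logarithms are natural, and $W_2$ is the quadratic Wasserstein distance.

### 2.1 Sampling Without the Correction Term

We study

$$d\theta_t=\tfrac12G_t\nabla u(\theta_t)\,dt+G_t^{1/2}dB_t,\qquad \mathbb I\preceq G_t\preceq\kappa\mathbb I. \tag{1}$$

Here $G_t$ is any progressively measurable symmetric matrix process. It may depend on past gradients, on mini-batches and on further randomness. Our results apply to every weak solution, so uniqueness is not needed.

The bounds on $G_t$ amount to clipping the step sizes. A linear change of variables replaces $\mathbb I$ by any fixed preconditioner, so $\kappa$ measures only the variation during the run. For a smooth function $G_t=G(\theta_t)$, the term missing from (1) is $\frac12\Gamma\,dt$ with $\Gamma_i=\sum_j\partial_jG_{ij}$.

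The process starts from a law $\mu$ with $D_0:=\mathrm{KL}(\mu\|p)<\infty$. We stop it at an independent exponential time $S$ of mean $T$ and write

$$(\theta,G)=(\theta_S,G_S),\qquad \pi=\mathrm{Law}(\theta).$$

Thus $\pi$ is a time average. Some averaging is unavoidable, because with rough coefficients the law at a fixed time can be singular even in one dimension (Fabes and Kenig, 1981).

### 2.2 Existing Guarantees

Most convergence results remove the source of the bias. They retain the correction (Bronasco et al., 2025; Falk et al., 2026), let the adaptation die out (Roberts and Rosenthal, 2007), or adapt once (Hird et al., 2026). A single scalar step size can be undone by reweighting (Leimkuhler et al., 2025).

General perturbation arguments apply to (1) only at a price. Entropy estimates for diffusions involve derivatives of the diffusion matrix (Bogachev et al., 2016). A synchronous coupling with a fixed preconditioner $G_0$ leads to the Frobenius norm of $G-G_0$, which counts a step size once for every parameter that uses it. The second law of thermodynamics with feedback (Sagawa and Ueda, 2010) charges for every measurement, so the resulting bound diverges as updates become frequent.

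The closest method is that of Loher et al. (2026). They prove Aleksandrov-type estimates for rough coefficients by identifying the error due to derivatives of the coefficients with a dissipation along an auxiliary flow. In the elliptic case this is the heat flow, and they conclude with a dimension-dependent smoothing estimate. Our proof uses the same dissipation mechanism. What we add is mutual information as the dissipated quantity and a dimension-free treatment of the drift, which together give a bound relative to the posterior.

## 3 Bias Analysis of Uncorrected Sampling Algorithms

We use two assumptions, with $0<\rho\le L$.

**Assumption 1.** We have $u=u_1+u_2$, where $\nabla u_1$ is $L$-Lipschitz and $u_2$ is $\sqrt L$-Lipschitz. We fix a Borel version of $\nabla u_2$ bounded by $\sqrt L$.

**Assumption 2.** The posterior satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|p)\le\frac1{2\rho}\mathbb E_\nu|\nabla\log(\nu/p)|^2$ for all $\nu$.

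The term $u_2$ allows for ReLU likelihoods. One can think of $1/L$ and $1/\rho$ as the fastest and the slowest relaxation time.

The dynamics enters our analysis only through a balance equation: for all $\varphi\in C_c^\infty$,

$$\mathbb E\big[\operatorname{tr}(G\nabla^2\varphi(\theta))+(G\nabla u(\theta)+e)\cdot\nabla\varphi(\theta)\big]=\frac2T\big(\mathbb E_\pi\varphi-\mathbb E_\mu\varphi\big). \tag{2}$$

The random vector $e$ will represent discretization and mini-batch errors. Solutions of (1) satisfy (2) with $e=0$, and $\pi$ has a finite second moment (Appendix A.3). Stationary solutions satisfy (2) with $T=\infty$.

### 3.1 The Information Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $(\theta,G,e)$ satisfy (2), with $\theta\sim\pi$, $\mathbb I\preceq G\preceq\kappa\mathbb I$ and $\mathbb E(|\theta|^2+|e|^2)<\infty$. Put $\Delta=\mathbb E\big|\mathbb E[e\mid\theta]\big|^2$. Then*

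$$\mathrm{KL}(\pi\|p)\le133\,\kappa^2\frac L\rho\,I(\theta;G)+\frac5\rho\Big(\Delta+\frac{D_0}T\Big). \tag{3}$$

*If, instead of Assumption 2, $p$ is a finite mixture of laws $p^{(i)}$ that each satisfy it, then the right side of (3) bounds $\mathrm{KL}(\pi\|\sum_iw_i'p^{(i)})$ for some mixture weights $w'$.*

The derivation is in Appendix A.2. The second statement allows arbitrarily high barriers between modes and leaves only their weights uncontrolled.

Why does the update frequency not appear? A rule that switches rapidly between two matrices can read an unlimited number of bits per unit of time. Theorem 1 charges it for one bit, because (2) sees only the joint law of $\theta$ and $G$ at a single moment.

To exploit this, we blur $\theta$ with Gaussian noise of variance $s$. At each noise level, (2) bounds the error in the score of the blurred law by the change in that score caused by revealing $G$. The mean square of this change integrates over $s$ to at most $2I(\theta;G)$. Blurring also creates an error in the drift. For $s$ below a small multiple of $1/(\kappa L)$, that error can be absorbed without any factor of $d$.

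### 3.2 The Number of Step Sizes

A real-valued step size can carry infinite information. However, (2) depends on $G$ only through $\mathbb E[G\mid\theta]$. In the analysis, we may therefore round each step size at random to one of two values. The algorithm itself is unchanged.

Call $G$ *blockwise* if the parameters are divided into $K$ fixed blocks $\theta^1,\dots,\theta^K$ of sizes $d_1,\dots,d_K$, and $G=\operatorname{diag}(a_1\mathbb I,\dots,a_K\mathbb I)$ with $a_k\in[1,\kappa]$.

**Corollary 2.** *Consider a solution of (1) under Assumptions 1 and 2.*

*(a) Suppose $G_t=A(a_t)$ with $a_t\in[0,1]^K$, where $A$ is affine in each argument separately and $\mathbb I\preceq A\preceq\kappa\mathbb I$ on the cube. Then*

$$\mathrm{KL}(\pi\|p)\le93\,\kappa^2\frac L\rho K+\frac{5D_0}{\rho T}.$$

*(b) If $G_t$ is blockwise, then*

$$\mathrm{KL}(\pi\|p)\le4256\,\kappa\frac L\rho\sum_{k=1}^K\operatorname{Var}\big(\mathbb E[a_k\mid\theta]\big)+\frac{10D_0}{\rho T}.$$

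Part (a) covers one step size per layer or per neuron. It also covers products of clipped row and column factors as in Adafactor (Shazeer and Stern, 2018), for which an $n\times n$ weight matrix contributes $2n$ to $K$. In part (b), each term is at most $\operatorname{Var}(a_k)$, which can be estimated from the recorded step sizes.

These bounds pass to marginals. If $\Phi:\mathbb R^d\to\mathbb R^M$ is $\Lambda$-Lipschitz, Talagrand's inequality gives

$$\frac1M\sum_{j=1}^MW_2^2\big(\mathrm{Law}_\pi\Phi_j,\mathrm{Law}_p\Phi_j\big)\le\frac{2\Lambda^2}{\rho M}\mathrm{KL}(\pi\|p).$$

For fixed $\kappa,L,\rho$ and $T\to\infty$, the average squared error of a parameter's marginal is thus $O(K/d)$, for every rule in part (a).

For layerwise RMSprop, even the total error vanishes. Let $m$ be a probability measure on $[0,\infty)$, let $\phi_k:[0,\infty)\to[1,\kappa]$ be $\ell$-Lipschitz, and set

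$$a_k(t)=\phi_k(R_k(t)),\qquad R_k(t)^2=\frac1{d_k}\int\big|\nabla_ku(\theta_{(t-s)_+})\big|^2\,m(ds). \tag{4}$$

An exponential $m$ gives the usual moving average, and $m=\delta_0$ gives the memoryless limit studied by Rensmeyer and Niggemann. The clipped RMSprop map $R\mapsto c/(\lambda+R)$ is an admissible $\phi_k$.

**Corollary 3.** *Under Assumptions 1 and 2, every solution of (1) with the blockwise rule (4) satisfies*

$$\limsup_{T\to\infty}\mathrm{KL}(\pi\|p)\le\frac{CK}{\min_kd_k},$$

*where $C$ depends only on $\kappa,L,\rho,\ell$, and in particular not on $m$.*

Some dependence on the step sizes is necessary. For independent blocks, the time-change formula extends to arbitrary rules and yields a converse.

**Proposition 4.** *Let $p$ be a product over the blocks, with each factor satisfying Assumptions 1 and 2. For a stationary solution of (1) with blockwise $G$ and finite second moment,*

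$$\mathrm{KL}(\pi\|p)\ge\frac1{2\kappa^2}\sum_{k=1}^K\operatorname{Var}\big(\mathbb E[a_k\mid\theta^k]\big).$$

When the blocks evolve independently, this matches Corollary 2(b) up to a factor depending on $\kappa$ and $L/\rho$. The derivations for this subsection are in Appendix A.4.

### 3.3 The Time Between Updates

Fix $\kappa\ge3$, $0<\rho\le L$ and integers $b\ge1$, $d\ge2b$. Consider all posteriors satisfying Assumptions 1 and 2, and all solutions of (1) whose preconditioner takes values in a set of at most $2^b$ matrices and changes only at multiples of $\tau$. For $\tau=0$ it may change at any time. Let $\mathcal B(\tau)$ be the supremum of $\limsup_{T\to\infty}\mathrm{KL}(\pi\|p)$ over this class.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $0\le\tau\le1/\rho$,*

$$\frac{c\,b}{\rho\max\{\tau,1/L\}}\le\mathcal B(\tau)\le\frac{93\,\kappa^2\,b}{\rho\max\{\tau,1/L\}}.$$

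*The lower bound holds already for Gaussian posteriors and diagonal preconditioners.*

Waiting does not improve the order of the worst case until $\tau$ exceeds the fastest relaxation time. After that, the bias falls like $1/\tau$. It is still of order $b$ when $\tau$ reaches the slowest relaxation time. The case $\tau=0$ also shows that the linear dependence on $L/\rho$ and on the information in Theorem 1 cannot be improved.

The lower bound does not depend on an artificial rule. Pair up the coordinates, and give step size $1$ to the member with the larger absolute partial derivative and $3$ to the other. With a suitable update period, this one-bit version of RMSprop attains the same order whenever $\rho\max\{\tau,1/L\}$ is below an absolute constant (see Appendix A.5).

### 3.4 Finite Step Sizes and Mini-Batches

Consider the algorithm

$$\theta_{n\epsilon+s}=\theta_{n\epsilon}+\frac s2G_n\big(\nabla u(\theta_{n\epsilon})+\zeta_n\big)+G_n^{1/2}(B_{n\epsilon+s}-B_{n\epsilon}),\qquad0\le s\le\epsilon. \tag{5}$$

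The matrix $G_n$ satisfies $\mathbb I\preceq G_n\preceq\kappa\mathbb I$ and is chosen before the current mini-batch. Given the past, the mini-batch error $\zeta_n$ is centered, independent of the Brownian increment, and satisfies $\mathbb E|\zeta_n|^4\le\sigma^4$. Producing $\theta_S$ takes a geometric number of ordinary steps and one shortened step. We let $G$ be the matrix used in that last step.

**Theorem 6.** *Let Assumptions 1 and 2 hold with $u_2=0$, and let $\epsilon\le\rho/(16\kappa^2L^2)$. Then (5) satisfies*

$$\mathrm{KL}(\pi\|p)\le266\,\kappa^2\frac L\rho I(\theta;G)+\frac{250\,\kappa^3\epsilon\,(L^2d+\sigma^4)}\rho+\frac{10D_0}{\rho T}.$$

*For the preconditioners of Corollary 2(a), $I(\theta;G)$ may be replaced by $K\log2$.*

The discretization term has the form familiar from non-adaptive Langevin algorithms (Vempala and Wibisono, 2019; Das et al., 2023). Adaptation adds the first term. The derivation is in Appendix A.6.

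## 4 Examples

### 4.1 Deep ReLU Networks of Arbitrary Width

Take $D$ hidden layers of width $n$ and independent standard normal priors on the entries of the matrices $\Theta_l$. Define

$$h_0=x,\qquad h_l=\mathrm{ReLU}(W_lh_{l-1}),\qquad f(x)=\sqrt n\,W_{D+1}h_D,\qquad W_l=\Pi(\Theta_l/\sqrt n),$$

where $\Pi$ clips singular values at $3$. For fixed input and output dimensions, the clipping is active only with a prior probability that is exponentially small in $n$.

Since $\Pi$ is a projection onto a convex set, changing one $\Theta_l$ by $E$ changes $f(x)$ by at most $3^D|x|\,\|E\|_F$. For a fixed dataset and a Lipschitz loss such as cross-entropy, the log likelihood is therefore $\Lambda$-Lipschitz with $\Lambda$ independent of $n$. Assumption 1 holds with $L=\max\{1,\Lambda^2\}$. Assumption 2 holds with $\rho=e^{-\Lambda^2-4\Lambda}$, because $p$ is the image of the standard Gaussian under an $e^{\Lambda^2/2+2\Lambda}$-Lipschitz map (Brigati and Pedrotti, 2024, Theorem 1.4).

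For fixed depth, data and $\kappa$, the long-run divergence of (1) is consequently:

- $O(1)$ for every layerwise rule;
- $O(n)$ for every neuronwise or factored rule;
- $O(1/n)$ for the layerwise rule (4) with fixed $\ell$.

For $D\ge2$, the number of parameters is of order $n^2$.

### 4.2 A Single Adapted Direction

Information cannot be replaced by the rank or the norm of the change in $G$. Let $p$ be standard normal and

$$G(\theta)=\kappa\mathbb I-(\kappa-1)\,\theta\theta^\top/|\theta|^2,\qquad\kappa>1.$$

Like the Monge metric of Yu et al. (2023), this damps only the gradient direction. Testing the stationary equation (2) with $|\theta|^2$ gives $\mathbb E|\theta|^2=1+\kappa(d-1)$. With $v=\mathbb E|\theta|^2/d$, the maximum entropy property of the Gaussian yields

$$\mathrm{KL}(\pi\|p)\ge\tfrac d2(v-1-\log v),$$

which grows linearly in $d$. A single adapted direction can thus cost as much as $d$ adapted step sizes.

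## 5 Discussion and Outlook

Under Assumptions 1 and 2 and with clipped step sizes, the bias of uncorrected adaptation is controlled by what the preconditioner reveals about the current parameters. This answers our main research question without any assumption on the smoothness, memory or update frequency of the rule. For the design of samplers, it favors sharing step sizes among many parameters.

Regarding the second question, Theorem 5 confirms the suspicion of Rensmeyer and Niggemann in the worst case: no interval shorter than the slowest relaxation time guarantees a vanishing bias. On the other hand, the worst-case bias saturates as updates become more frequent, at a level independent of the dimension.

The constants are not meant as numerical certificates. In Section 4.1, our bound on $1/\rho$ grows exponentially in $\Lambda^2$. Theorem 1 is also sharp only in the worst case. For example, step sizes that are functions of the other blocks alone have $\Gamma=0$, although they carry information about $\theta$.

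Two related approaches lie outside our analysis. The sampler of Wenzel et al. (2020) combines layerwise step sizes with momentum, and our results concern its overdamped counterpart. Unclipped RMSprop has no fixed $\kappa$. It remains open whether an information bound holds in either setting.

## Appendix A: Derivations

### A.1 Standard Tools

**Gaussian blurring.** For a law $q$ with finite second moment, put $q_s=q*\mathcal N(0,s\mathbb I)$ and $q(d\theta\mid y)\propto e^{-|\theta-y|^2/2s}q(d\theta)$. Then

$$\nabla\log q_s(y)=\frac1s\,\mathbb E_{q(\cdot\mid y)}[\theta-y],\qquad\mathbb E_{q(\cdot\mid y)}|\theta-y|^2\le\mathbb E_q|\theta-y|^2. \tag{6}$$

The inequality holds because the weight decreases in $|\theta-y|$. Hence $\nabla\log q_s$ grows at most linearly, and $\log q_s$ and its Hessian at most quadratically, locally uniformly in $s>0$.

For two such laws, the relative de Bruijn identity reads

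$$\mathrm{KL}(\nu\|q)=\mathrm{KL}(\nu_s\|q_s)+\frac12\int_0^s\mathbb E_{\nu_r}\Big|\nabla\log\frac{\nu_r}{q_r}\Big|^2dr. \tag{7}$$

It holds in $[0,\infty]$. The growth bounds justify differentiation for $r>0$, and lower semicontinuity and data processing give the limit at $r=0$.

If $q$ has log-Sobolev constant $\rho$, then $q_s$ has constant $(1/\rho+s)^{-1}$, and therefore

$$\mathrm{KL}(\nu_s\|q_s)\le\frac{\mathrm{KL}(\nu\|q)}{1+\rho s}. \tag{8}$$

See Chen et al. (2022, Appendices A.1 and A.4) for (7) and (8).

**Concentration.** A variable $X$ has variance proxy $v$ if $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le v\lambda^2/2$ for all $\lambda$. If this holds under $q$, the Donsker–Varadhan formula gives

$$(\mathbb E_\nu X-\mathbb E_qX)^2\le2v\,\mathrm{KL}(\nu\|q). \tag{9}$$

A $\rho$-strongly log-concave law has log-Sobolev constant $\rho$. Under a law $q$ with that constant, $\Lambda$-Lipschitz functions have variance proxy $\Lambda^2/\rho$, and Talagrand's inequality $W_2^2(\nu,q)\le\frac2\rho\mathrm{KL}(\nu\|q)$ holds (Bakry et al., 2014).

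**Lipschitz perturbations.** If $q$ is $m$-strongly log-concave and $q'\propto e^Hq$ with $H$ $\Lambda$-Lipschitz, then $q$ and $q'$ can be coupled at distance at most $\Lambda/m$ almost surely (Khudiakova et al., 2024, Proposition 1.1).

### A.2 Derivation of the Information Bound

We first control the drift under the conditional laws of the posterior.

**Lemma 7.** *Under Assumption 1, for $s\le1/(6L)$, every $y$ and every law $\nu$ with finite first moment,*

$$\big|\mathbb E_\nu\nabla u-\nabla\log p_s(y)\big|^2\le6L\,\mathrm{KL}\big(\nu\,\|\,p(\cdot\mid y)\big).$$

*Proof.* Integration by parts in (6) gives

$$\nabla\log p_s(y)=\mathbb E_{p(\cdot\mid y)}\nabla u. \tag{10}$$

The law proportional to $\exp(u_1(\theta)-|\theta-y|^2/2s)$ is $5L$-strongly log-concave. We can therefore couple a sample $\theta'$ from it with $\theta\sim p(\cdot\mid y)$ so that $|\theta-\theta'|\le1/(5\sqrt L)$. For a unit vector $v$,

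$$v\cdot\nabla u(\theta)=v\cdot\nabla u_1(\theta')+X,\qquad|X|\le\tfrac65\sqrt L.$$

The first term has variance proxy $L/5$, and $X$ has proxy $(6/5)^2L$ by Hoeffding's lemma. By Hölder's inequality their sum has proxy $(1/\sqrt5+6/5)^2L\le3L$. Apply (9) and maximize over $v$. ∎

*Proof of Theorem 1.* We may assume $I:=I(\theta;G)<\infty$. Let $s_0=1/(18\kappa L)$. For $0<s\le s_0$ put $Y=\theta+\sqrt s\,\xi$, where $\xi$ is standard normal and independent of $(\theta,G,e)$. Define

$$f=\log\frac{\pi_s}{p_s},\qquad h(s)=\mathrm{KL}(\pi_s\|p_s),\qquad F(s)=\mathbb E|\nabla f(Y)|^2.$$

**Step 1: Blurring the balance equation.** For $\psi\in C_c^\infty$, use $\varphi=\psi*\mathcal N(0,s\mathbb I)$ in (2). This Schwartz function is admissible by a cutoff argument. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(G\nabla^2\psi(Y))=\mathbb E\big[\nabla\psi(Y)\cdot G(Y-\theta)/s\big].$$

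Hence

$$\mathbb E\Big[\nabla\psi(Y)\cdot\Big(G\Big(\frac{\theta-Y}s-\nabla u(\theta)\Big)-e\Big)\Big]=\frac2T\big(\mathbb E_{\mu_s}\psi-\mathbb E_{\pi_s}\psi\big). \tag{11}$$

Take $\psi=\chi(\cdot/R)f$ for a smooth cutoff $\chi$. By (6), $|\psi|\le C(1+|y|^2)$ and $|\nabla\psi|\le C(1+|y|)$, uniformly in $R\ge1$. The vector multiplying $\nabla\psi$ is square integrable. The law $\mu$ has a finite second moment, because $D_0<\infty$ and $p$ has Gaussian tails. Dominated convergence thus gives (11) for $\psi=f$.

For this choice, the right side is at most $2D_0/T$. Indeed, $\mathbb E_{\pi_s}f\ge0$, and the Donsker–Varadhan formula gives $\mathbb E_{\mu_s}f\le\mathrm{KL}(\mu_s\|p_s)\le D_0$.

Now set

$$r=\frac{\mathbb E[\theta\mid Y,G]-\mathbb E[\theta\mid Y]}s,\qquad c=\mathbb E[\nabla u(\theta)\mid Y,G]-\nabla\log p_s(Y).$$

By (6),

$$\mathbb E\Big[\frac{\theta-Y}s-\nabla u(\theta)\,\Big|\,Y,G\Big]=\nabla f(Y)+r-c.$$

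Since $\xi$ is independent, we may replace $e$ by $\mathbb E[e\mid\theta]$ in (11). Write $Q=\mathbb E[\nabla f\cdot G\nabla f]\ge F(s)$. The Cauchy–Schwarz inequality yields

$$Q\le\sqrt Q\Big(\sqrt{\kappa\,\mathbb E|r|^2}+\sqrt{\kappa\,\mathbb E|c|^2}+\sqrt\Delta\Big)+\frac{2D_0}T.$$

Consequently,

$$F(s)\le3\kappa\,\mathbb E|r|^2+3\kappa\,\mathbb E|c|^2+3\Delta+\frac{4D_0}T. \tag{12}$$

**Step 2: The information term.** Let $\pi^G$ be the conditional law of $\theta$ given $G$. By (6), $r=\nabla\log(\pi^G_s/\pi_s)(Y)$. Apply (7) to the pair $(\pi^G,\pi)$ and average over $G$. This gives

$$\frac12\int_0^{s_0}\mathbb E|r|^2\,ds\le\mathbb E\,\mathrm{KL}(\pi^G\|\pi)=I. \tag{13}$$

**Step 3: Finiteness.** By (10), (6) and the linear growth of $\nabla u$, we have $|\nabla\log p_s(y)|\le C(1+|y|)$ uniformly in $s\le s_0$. Thus $\mathbb E|c|^2$ is bounded on $(0,s_0]$. By (12) and (13), $F$ is integrable there. Since $h(s_0)<\infty$, identity (7) shows that $h(0)<\infty$. We may therefore define

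$$\delta=h(0)-h(s_0)=\frac12\int_0^{s_0}F(s)\,ds<\infty.$$

The constants in this step are used only for finiteness.

**Step 4: The drift term.** Apply Lemma 7 to $\nu=\mathrm{Law}(\theta\mid Y,G)$. The chain rule for relative entropy gives

$$\mathbb E|c|^2\le6L\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid Y,G)\,\|\,p(\cdot\mid Y)\big)=6L\big(I(\theta;G\mid Y)+h(0)-h(s)\big).$$

We have $I(\theta;G\mid Y)\le I(\theta,Y;G)=I$, and $h$ is non-increasing. Hence

$$\mathbb E|c|^2\le6L(I+\delta). \tag{14}$$

Integrate (12), using (13), (14) and $9\kappa Ls_0=\frac12$:

$$\delta\le3\kappa I+\tfrac12(I+\delta)+\tfrac{s_0}2\Big(3\Delta+\frac{4D_0}T\Big).$$

It follows that

$$\delta\le7\kappa I+s_0\Big(3\Delta+\frac{4D_0}T\Big). \tag{15}$$

**Step 5: The log-Sobolev inequality.** By (8), $h(0)\le(1+\frac1{\rho s_0})\delta$. Moreover,

$$1+\frac1{\rho s_0}\le\frac{19\kappa L}\rho,\qquad s_0+\frac1\rho\le\frac{19}{18\rho}.$$

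Together with (15), this proves (3).

For a mixture $p=\sum_iw_ip^{(i)}$, Steps 1–4 are unchanged, because $p$ still has Gaussian tails. Define weights $w_i'$ and laws $\pi^{(i)}$ by $w_i'\pi^{(i)}=\frac{d\pi}{dp}w_ip^{(i)}$. Then

$$h(0)=\mathrm{KL}(w'\|w)+\sum_iw_i'\,\mathrm{KL}(\pi^{(i)}\|p^{(i)}),$$

$$h(s_0)\le\mathrm{KL}(w'\|w)+\sum_iw_i'\,\mathrm{KL}(\pi^{(i)}_{s_0}\|p^{(i)}_{s_0}).$$

Subtracting and applying (8) to each component gives $\sum_iw_i'\,\mathrm{KL}(\pi^{(i)}\|p^{(i)})\le(1+\frac1{\rho s_0})\delta$. By joint convexity, the left side is at least $\mathrm{KL}(\pi\|\sum_iw_i'p^{(i)})$. ∎

### A.3 Derivation of the Balance Equation

Apply Itô's formula to $\varphi(\theta_t)$, take expectations and integrate against $e^{-t/T}dt/T$. This gives (2) with $e=0$.

It remains to check the second moment. The $p$-mass of the unit ball around $\theta$ is at most $Ce^{-c|\theta|^2}$. By Jensen's inequality and Assumption 1, its logarithm is at least $u_1(\theta)-C(1+|\theta|)$. Thus $-u_1$ grows at least quadratically.

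Let $U$ be a mollification of $-u_1$. It has the same growth, its Hessian is bounded, and $|\nabla U+\nabla u|\le C$. The drift of $U(\theta_t)$ therefore satisfies

$$\tfrac12\nabla U\cdot G\nabla u+\tfrac12\operatorname{tr}(G\nabla^2U)\le C.$$

Localization and Fatou's lemma give $\mathbb E|\theta_t|^2\le C(1+t)$, so $\mathbb E|\theta_S|^2<\infty$.

### A.4 Derivations for a Limited Number of Step Sizes

*Proof of Corollary 2.* (a) Given $(\theta,a)$, draw independent Bernoulli variables $a_k'$ with means $a_k$, and put $G'=A(a')$. Since $A$ is affine in each argument, $\mathbb E[G'\mid\theta,a]=G$. Hence $(\theta,G')$ satisfies (2). We have $I(\theta;G')\le K\log2$ and $133\log2<93$.

(b) Put $\bar a_k=\mathbb E[a_k\mid\theta]$. Given $\theta$, draw independent $a_k'\in\{\frac12,2\kappa\}$ with means $\bar a_k$, and let $G'$ be the corresponding blockwise matrix. Bounding relative entropy by the $\chi^2$-divergence gives

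$$I(\theta;G')\le\sum_kI(\theta;a_k')\le\sum_k\frac{\operatorname{Var}\bar a_k}{(\mathbb Ea_k-\frac12)(2\kappa-\mathbb Ea_k)}\le\frac2\kappa\sum_k\operatorname{Var}\bar a_k.$$

The pair $(\theta,2G')$ satisfies (2) with $T/2$ in place of $T$, and $\mathbb I\preceq2G'\preceq4\kappa\mathbb I$. Apply Theorem 1. ∎

*Proof of Corollary 3.* Put $c_k=\mathbb E_p|\nabla_ku_1|$ and

$$\Psi(\theta)=\sum_k\big(|\nabla_ku(\theta)|-c_k\big)^2.$$

Each $|\nabla_ku_1|$ is $L$-Lipschitz, so its variance under $p$ is at most $L^2/\rho$. An optimal coupling of $\pi$ and $p$ gives

$$\mathbb E_\pi\Psi\le3\big(L+L^2W_2^2(\pi,p)+KL^2/\rho\big).$$

By Talagrand's inequality and Corollary 2(a), $\limsup_T\mathbb E_\pi\Psi\le CK$.

The triangle inequality in $L^2(m)$ yields

$$\sum_k\operatorname{Var}a_k(S)\le\ell^2\sum_k\mathbb E\Big(R_k(S)-\frac{c_k}{\sqrt{d_k}}\Big)^2\le\frac{\ell^2}{\min_kd_k}\int\mathbb E\Psi(\theta_{(S-s)_+})\,m(ds).$$

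Because $S$ is memoryless, $\theta_{(S-s)_+}$ has law $e^{-s/T}\pi+(1-e^{-s/T})\mu$. Since $\mathbb E_\mu\Psi<\infty$, the contribution of $\mu$ vanishes as $T\to\infty$. Corollary 2(b) completes the proof. ∎

*Proof of Proposition 4.* Let $\pi^k$ and $p^k$ be the marginals of block $k$, and put $\bar a_k=\mathbb E[a_k\mid\theta^k]$. Test (2) with functions of $\theta^k$ alone, which is allowed by a cutoff in the other blocks. It follows that the law $\bar a_k\pi^k/\mathbb Ea_k$ satisfies (2) for the target $p^k$, with $G=\mathbb I$, $e=0$ and $T=\infty$. By Theorem 1, this law equals $p^k$. Since $p$ is a product,

$$\mathrm{KL}(\pi\|p)\ge\sum_k\mathrm{KL}(\pi^k\|p^k)=\sum_k\big(\log\mathbb E\bar a_k-\mathbb E\log\bar a_k\big).$$

The claim follows because $-\log$ is $\kappa^{-2}$-strongly convex on $[1,\kappa]$. ∎

### A.5 Derivation of the Dependence on the Update Interval

**Upper bound.** Theorem 1 with $I\le b\log2$ gives $\mathcal B(\tau)\le93\kappa^2bL/\rho$. This settles $\tau\le1/L$.

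For larger $\tau$ we use the classical feedback argument. Let $H(t)=\mathrm{KL}(\mathrm{Law}\,\theta_t\|p)$. Conditioning on the matrix chosen at time $j\tau$ increases the average divergence by at most $b\log2$. Until the next update, the conditioned process is a Langevin diffusion with a constant preconditioner that dominates $\mathbb I$. By Assumption 2, its divergence decays at rate at least $\rho$. Convexity then gives

$$H(j\tau+s)\le e^{-\rho s}\big(H(j\tau)+b\log2\big),\qquad0\le s\le\tau.$$

Thus $\limsup_j(H(j\tau)+b\log2)\le b\log2/(1-e^{-\rho\tau})$. Averaging over time and using convexity again, we obtain $\limsup_T\mathrm{KL}(\pi\|p)\le b\log2/(\rho\tau)$.

**Lower bound.** Put $\gamma=1/\max\{\tau,1/L\}\in[\rho,L]$. Choose a multiple $\tau'$ of $\tau$ in $[1/\gamma,2/\gamma]$, or $\tau'=1/\gamma$ if $\tau=0$.

Consider a centered Gaussian pair $(x,z)$ with precision matrix $\operatorname{diag}(\gamma,\rho)$, started in equilibrium. At the times $j\tau'$ choose

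$$G=\begin{pmatrix}2&\eta\\\eta&2\end{pmatrix},\qquad\eta=-\operatorname{sign}x\in\{-1,1\}.$$

In the coordinates $(x\pm z)/\sqrt2$, these two matrices are $\operatorname{diag}(3,1)$ and $\operatorname{diag}(1,3)$.

Set $(X,Z)=(\sqrt\gamma\,x,\sqrt\rho\,z)$, with values $(X_j,Z_j)$ at the update times. Put $m=\sqrt{\gamma\rho}/2$ and

$$M_\eta=\begin{pmatrix}\gamma&\eta m\\\eta m&\rho\end{pmatrix}.$$

Given the past at time $j\tau'$, the state $s\le\tau'$ time units later is Gaussian, with mean $e^{-sM_\eta}(X_j,Z_j)^\top$ and covariance $\mathbb I-e^{-2sM_\eta}$.

We have $0\preceq2\tau'M_\eta\preceq6\mathbb I$, and $1-e^{-v}\ge v/7$ on $[0,6]$. The conditional variance of $X_{j+1}$ is therefore at least $2\tau'\gamma/7\ge2/7$. Hence $\mathbb E|X_j|\ge2/5$ for all $j$.

Write $E(s)=e^{-sM_{-1}}$. The matrix $\gamma\mathbb I-M_{-1}$ has nonnegative entries, so its exponential series gives

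$$E_{21}(s)\ge ms\,e^{-\gamma s},\qquad E_{22}(s)\ge e^{-\rho s}.$$

Conjugating with $\operatorname{diag}(\operatorname{sign}X_j,1)$ shows that

$$\mathbb EZ(j\tau'+s)=E_{21}(s)\,\mathbb E|X_j|+E_{22}(s)\,\mathbb EZ_j. \tag{16}$$

By induction, $\mathbb EZ_j\ge0$ and

$$\mathbb EZ_{j+1}\ge e^{-\rho\tau'}\mathbb EZ_j+\tfrac25e^{-2}m\tau'.$$

Since $1-e^{-\rho\tau'}\le\rho\tau'$, we get $\liminf_j\mathbb EZ_j\ge\frac15e^{-2}\sqrt{\gamma/\rho}$. Between updates, (16) loses at most a further factor $e^{-2}$. Therefore

$$\liminf_{T\to\infty}\mathbb E_\pi Z\ge c_0\sqrt{\gamma/\rho},\qquad c_0=e^{-4}/5.$$

Take $b$ independent copies of this pair. Give any remaining coordinates independent Gaussian laws of precision $\rho$ and step size $1$. The preconditioner then takes $2^b$ values, and Assumptions 1 and 2 hold. Applying (9) to the sum of the $b$ coordinates $Z$ gives

$$\liminf_{T\to\infty}\mathrm{KL}(\pi\|p)\ge\frac{c_0^2}2\,\frac{b\gamma}\rho.$$

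This proves Theorem 5. ∎

**The one-bit RMSprop rule.** In the coordinates $(x\pm z)/\sqrt2$, the partial derivatives of $u$ are $-(\gamma x\pm\rho z)/\sqrt2$. The rule of Section 3.3, applied at the times $j\tau'$, is therefore $\eta=-\operatorname{sign}(xz)$. Conjugating with $\operatorname{diag}(\operatorname{sign}X_j,\operatorname{sign}Z_j)$ gives (16) with $|Z|$ in place of $Z$ and "$\ge$" in place of equality. Hence $\liminf_T\mathbb E_\pi|Z|\ge c_0\sqrt{\gamma/\rho}$.

Since $\mathbb E_p|Z|\le1$, applying (9) to the sum of the $b$ absolute values gives

$$\liminf_{T\to\infty}\mathrm{KL}(\pi\|p)\ge\frac b2\Big(c_0\sqrt{\gamma/\rho}-1\Big)_+^2.$$

This has order $b\gamma/\rho$ when $\gamma/\rho\ge4/c_0^2$.

### A.6 Derivation of the Bound for Finite Step Sizes

The step-size condition implies $\epsilon\kappa^2L\le1/16$. By smoothness, the conditional expectation of $-u$ increases by at most a constant times $s$ during a step of length $s$. As in A.3, this gives $\mathbb E|\theta_S|^2<\infty$.

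Let $n=\lfloor S/\epsilon\rfloor$. Itô's formula gives (2) with

$$e=G_n\big(\nabla u(\theta_{n\epsilon})-\nabla u(\theta_S)\big)+G_n\zeta_n.$$

This vector is square integrable. If $I(\theta;G)<\infty$, as we may assume, Theorem 1 shows that $H:=\mathrm{KL}(\pi\|p)$ is finite.

**The discretization error.** Put $V=\theta_S-\theta_{n\epsilon}$. Using $|\nabla u(\theta_{n\epsilon})|\le|\nabla u(\theta_S)|+L|V|$ in (5), we find

$$|V|\le\epsilon\kappa\big(|\nabla u(\theta_S)|+|\zeta_n|\big)+2\sqrt\kappa\,|B_S-B_{n\epsilon}|.$$

Integration by parts gives $\mathbb E_p|\nabla u|^2\le Ld$. By Talagrand's inequality, $\mathbb E_\pi|\nabla u|^2\le2Ld+4L^2H/\rho$. Therefore

$$\mathbb E|V|^2\le3\epsilon^2\kappa^2\big(2Ld+\sigma^2+4L^2H/\rho\big)+12\kappa\epsilon d.$$

**The mini-batch error.** As in Das et al. (2023), we use that the injected noise hides the mini-batch error. Let $X$ be centered with finite fourth moment and $W$ an independent Brownian motion. The filter $\hat X_r=\mathbb E[X\mid rX+W_r]$ satisfies $d\hat X_r=\Sigma_r\,d\tilde W_r$, where $\Sigma_r$ is the conditional covariance and $\tilde W$ is the innovation Brownian motion (Liptser and Shiryaev, 2001). Hence

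$$\mathbb E|\hat X_r|^2=\int_0^r\mathbb E\|\Sigma_v\|_F^2\,dv\le r\,\mathbb E|X|^4.$$

Given $S$ and the past at time $n\epsilon$, observing $\theta_S$ is such an observation of $X=G_n^{1/2}\zeta_n$, with $r=(S-n\epsilon)/4$. By Jensen's inequality,

$$\mathbb E\big|\mathbb E[G_n\zeta_n\mid\theta_S]\big|^2\le\kappa^3\epsilon\sigma^4/4.$$

**Conclusion.** Combining the two estimates with the step-size condition and $2L\sigma^2\le L^2+\sigma^4$ gives

$$\Delta\le2\kappa^2L^2\,\mathbb E|V|^2+\tfrac12\kappa^3\epsilon\sigma^4\le25\kappa^3\epsilon(L^2d+\sigma^4)+\frac\rho{10}H.$$

Insert this into (3) and absorb the resulting term $H/2$ into the left side. This proves the bound. The rounding in A.4 changes neither $\pi$ nor $e$, which gives the last statement of Theorem 6. ∎
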